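# A Short Correctness Proof for Matching with Flat Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Nivelle solves the matching problem of geometric resolution by translating it into a generalized constraint satisfaction problem, and searching with propagation and lemma learning. His central result concerns range restricted problems that have been preprocessed. On these, the search returns only solutions, and each of its failures can be justified by a flat conflict lemma, derived with three inference rules. We give a simpler proof, for the same algorithm and the same rules. We write down a formula for the conflict lemma, and show by a short maximality argument that a subset of it is derivable. This replaces the inductive construction in the original proof. Preprocessing failures, propagation and decisions are then handled by a single argument.

## 1. Introduction

This paper is about matching with negative conditions. A typical instance asks for values of $X,Y,Z$ such that $e(X,Y)$ and $e(Y,Z)$ belong to a given set of facts, while $e(X,Z)$ does not. A prover based on geometric resolution has to solve such instances constantly. De Nivelle [4] turns them into *generalized constraint satisfaction problems* (GCSPs), and solves those by backtracking. From every failure his algorithm learns a *flat lemma*, which is a disjunction of assignments to single variables.

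The main theoretical result of [4] is that this algorithm is correct, and that its inference rules always suffice to derive the required lemma. The result is spread over Lemma 3.4, Lemmas 4.4–4.7, and the discussion that closes Section 4 of that paper. We state it as Theorem 4.6 below. As in [4], the problem must be range restricted and preprocessed.

The difficulty is that the algorithm branches on tuples, while resolution removes one variable at a time. In [4], this gap is bridged by induction on the unassigned variables of a clause. Each step assembles a projection from two parts, extends the substitution by every candidate value, resolves all resulting lemmas, and checks variable by variable that the resolvent is false. The outcome is then applied separately to propagation and to decisions.

We avoid this construction. Suppose that each tuple $s$ of a clause $c$ has been ruled out by a lemma $\lambda_s$. Let $F(s)$ be the set of assignments that contradict $s$, and put
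$$\mu=\bigcup_{s\in c}\bigl(\lambda_s\setminus F(s)\bigr).$$
That $\mu$ is false in the current substitution is immediate from the formula. That a subset of $\mu$ is derivable is a fact about finite sets, in which the substitution plays no role. Its proof (Lemma 4.3) uses no induction, and just one resolution step with two premises. The only induction that remains is the one over the run of the algorithm.

Several ingredients are known. Flat lemmas are *signed clauses*, and their resolution rule is signed resolution. See [1] for a survey, and [7] for a recent learning solver that works with such clauses. Taking a union of the reasons for failed alternatives is the idea of conflict-directed backjumping [5] and of nogood learning [3]. De Nivelle remarks that an implementation can build the lemma directly, without giving a formula. Choosing an extremal set is a classical way of proving completeness, going back to Lindenbaum, and used for resolution by Robinson [6] and Bezem [2]. Our contribution is to apply such an argument to $\mu$, so that it does all the work of the learning step. The proofs below do not depend on any cited result.

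Section 2 defines GCSPs. Section 3 gives the algorithm and shows that its answers are solutions. Section 4 treats learning and proves the theorem.

## 2. Generalized Constraint Satisfaction Problems

We use the notions of [4], but represent substitutions and lemmas alike as sets of assignments.

**Definition 2.1.** An *assignment* is a pair $v/x$ of a variable and a constant. Two assignments $v/x$ and $v/y$ with $x\ne y$ *clash*. A *substitution* is a finite set of assignments without a clashing pair. For an arbitrary set $A$ of assignments, put
$$F(A)=\{\,v/y \mid v/x\in A \text{ for some } x\neq y\,\}.$$

Note that $F(A\cup B)=F(A)\cup F(B)$. In particular, $F$ is monotone.

**Definition 2.2.** A *clause* is a finite set of substitutions that have the same domain. Its elements are called *substlets*. A *GCSP* $(\Sigma^+,\Sigma^-)$ consists of a finite set $\Sigma^+$ of clauses, and a finite set $\Sigma^-$ of substitutions called *blockings*.

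A set of assignments is *dead* if it includes a clashing pair or a blocking. A *solution* is a substitution that is not dead and includes a substlet of every clause. Two variables are *connected* if some blocking contains both.

A matching instance consists of a finite interpretation $I$ and a formula $A_1,\dots,A_p\mid B_1,\dots,B_q$. It asks for a substitution under which every $A_i$ conflicts with $I$, and no $B_j$ is true in $I$. Each of these conditions depends only on the values of the free variables of one literal. For each $A_i$, form the clause of all tuples of values that give a conflict. For each $B_j$, make every tuple of constants of $I$ that satisfies it into a blocking. The solutions of this GCSP are exactly the matchings, which is Theorem 2.5 of [4].

We make the same assumptions as [4]:

- **(A1)** Every variable of a blocking occurs in a clause (*range restriction*).
- **(A2)** No clause and no blocking is empty, and no substlet of a clause includes a blocking.

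Condition (A1) holds for translations of range restricted formulas. Condition (A2) is obtained by deleting the substlets that include a blocking, which preserves the solutions. If there is an empty clause or blocking after that, the problem is unsolvable and no search is needed.

## 3. Matching by Refinement

The following is Algorithm 3.3 of [4]. Its state consists of a list $\Theta$ of assignments, some of them marked as processed, and a *current refinement* $d_c\subseteq c$ of every clause $c$. In [4], the sets $d_c$ are kept on a refinement stack, and the marks are represented by a pointer into $\Theta$. Adding a set to $\Theta$ means appending its new elements, unmarked.

**Algorithm 3.1.** Start with $\Theta=\emptyset$ and $d_c=c$ for all $c\in\Sigma^+$.

**PREPROC.** For every clause $c$ and every $v/x\in\bigcap c$, fail if $\Theta\cup\{v/x\}$ is dead, and otherwise add $v/x$ to $\Theta$. Then call **findmatch**, which consists of the next two steps.

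**FORW.** While $\Theta$ has an unmarked assignment, mark the oldest one, say $v/x$. For every clause $c$ that contains $v$ or a variable connected to $v$:

1. Delete from $d_c$ all $s$ for which $\Theta\cup s$ is dead.
2. If $d_c$ is now empty, fail. Otherwise, if something was deleted, add $\bigcap d_c$ to $\Theta$.

**PICK.** If every $d_c$ is a singleton, return $\Theta$. Otherwise choose $c$ with $|d_c|>1$. For each $s\in d_c$ in turn:

1. Replace $d_c$ by $\{s\}$, add $s$ to $\Theta$, and call **findmatch**.
2. If the call returns a substitution, return it. Otherwise restore the state.

If all calls have failed, fail.

**Lemma 3.2.** *Under (A2), Algorithm 3.1 terminates, $\Theta$ is never dead, and a returned substitution is a solution.*

*Proof.* Each pass through the loop of FORW marks one of finitely many assignments, and each recursive call decreases $\sum_c|d_c|$. This gives termination.

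Initially $\Theta$ is not dead, and the tests in PREPROC and FORW keep it so. Suppose that at PICK, $\Theta$ is not dead but $\Theta\cup s$ is, for some $s\in d_c$. Take the shortest initial segment $\Theta'$ of $\Theta$ for which $\Theta'\cup s$ is dead. By (A2) it is nonempty, so it has a last assignment $v/x$. A clashing pair or blocking in $\Theta'\cup s$ must contain $v/x$, by minimality. It must also meet $s$, because $\Theta$ is not dead. Hence $c$ contains $v$ or a variable connected to $v$. But then FORW deleted $s$ when it processed $v/x$, a contradiction.

Finally, whenever $d_c$ is a singleton $\{s\}$, initially or after a change, the algorithm adds $s$ to $\Theta$ before it next reaches PICK. So a returned $\Theta$ includes a substlet of every clause. ∎

## 4. Conflict Learning

**Definition 4.1.** A *lemma* is a finite set $\lambda$ of assignments, read as a disjunction. It is *valid* if it meets every solution. It is *false in* a substitution $\Theta$ if $\lambda\subseteq F(\Theta)$. A valid lemma that is false in $\Theta$ is a *conflict lemma* for $\Theta$.

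These are the flat lemmas of [4]. The lemma written there as $\{v_1/V_1,\dots,v_n/V_n\}$ is the set of all $v_i/x$ with $x\in V_i$.

**Definition 4.2.** Lemmas are derived by the following rules.

- **PROJECTION.** A lemma that meets every substlet of a clause $c$ is a *projection* of $c$.
- **$\sigma$-RESOLUTION.** Let $\sigma$ be a blocking. For each $v/x\in\sigma$, choose a clause $c_v$ containing $v$, and collect the assignments $v/y$ with $y\neq x$ that occur in $c_v$. The collected assignments form a *$\sigma$-resolvent*.
- **RESOLUTION.** The *$v$-resolvent* of two lemmas consists of the assignments to $v$ that lie in both, and the assignments to other variables that lie in at least one.

In [4], resolution may have any number of premises. We need only two.

Derivable lemmas are valid. Indeed, a solution includes a substlet of $c$, so it meets every projection of $c$. It gives each variable $v$ of $\sigma$ a value that occurs in $c_v$, and it disagrees with $\sigma$ somewhere, so it meets every $\sigma$-resolvent. If it meets two lemmas, then either it meets one of them in a variable other than $v$, or its unique assignment to $v$ lies in both. In either case it meets their $v$-resolvent.

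The next lemma is the core of the proof.

**Lemma 4.3.** *Let $c$ be a clause, and let a lemma $\lambda_s$ be given for each $s\in c$. Then some subset of*
$$\mu=\bigcup_{s\in c}\bigl(\lambda_s\setminus F(s)\bigr)$$
*can be obtained by resolution from the $\lambda_s$ and the projections of $c$.*

*Proof.* Let $U$ be the finite set of assignments that occur in $c$ or in some $\lambda_s$. If the claim is false, extend $\mu$ to a maximal set $M\subseteq U$ that includes no obtainable lemma.

Since $M$ is not a projection, it is disjoint from some $s\in c$. Since $\lambda_s\not\subseteq M$, there is a $v/y\in\lambda_s\setminus M$. It is not in $\mu$, so it is in $F(s)$, which means that $s$ contains some $v/x$ with $x\ne y$.

Neither $v/x$ nor $v/y$ is in $M$. By maximality, each of $M\cup\{v/x\}$ and $M\cup\{v/y\}$ includes an obtainable lemma. The $v$-resolvent of these two lemmas is included in $M$, a contradiction. ∎

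**Lemma 4.4.** *Assume (A1). Let $\Theta$ be a substitution, $c\in\Sigma^+$, and $\Lambda$ a set of lemmas. Suppose that for each $s\in c$, either $\Theta\cup s$ is dead, or $F(\Theta\cup s)$ includes a member of $\Lambda$. Then a lemma that is false in $\Theta$ can be obtained by resolution from $\Lambda$, projections of $c$, and $\sigma$-resolvents.*

*Proof.* For each $s\in c$ we choose a lemma $\lambda_s\subseteq F(\Theta\cup s)$.

- If $\Theta$ and $s$ clash on $v$, take all assignments to $v$ that occur in $c$. This is a projection of $c$, and each of its elements clashes with $\Theta$ or with $s$.
- If $\Theta\cup s$ includes a blocking $\sigma$, take a $\sigma$-resolvent. It exists by (A1), and it is included in $F(\sigma)$.
- Otherwise, take the given member of $\Lambda$.

From $\lambda_s\subseteq F(\Theta)\cup F(s)$ we get $\mu\subseteq F(\Theta)$. Now apply Lemma 4.3. ∎

This covers Lemmas 4.6 and 4.7 of [4]. The latter is the case where no blocking is involved, and then no $\sigma$-resolvent is used.

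**Example 4.5.** Consider the clauses
$$c=(X,Y,Z)\,/\,(0,0,0)\mid(1,0,1)\mid(1,1,0),\qquad (W)\,/\,(0)\mid(1)\mid(2),$$
and the blocking $\{W/0,Z/1\}$. Let $\Theta=\{X/1,W/0\}$, and let $\Lambda$ contain $\{Y/0,W/2\}$. Each of the three cases occurs once:

| $s$ | reason | $\lambda_s$ | $\lambda_s\setminus F(s)$ |
|---|---|---|---|
| $(0,0,0)$ | clash | $\{X/0,X/1\}$ | $\{X/0\}$ |
| $(1,0,1)$ | blocking | $\{W/1,W/2,Z/0\}$ | $\{W/1,W/2\}$ |
| $(1,1,0)$ | $\Lambda$ | $\{Y/0,W/2\}$ | $\{W/2\}$ |

Thus $\mu=\{X/0,W/1,W/2\}$. To derive it, resolve the projection $\{X/0,Y/1,Z/1\}$ with the second lemma on $Z$, and the result with the third lemma on $Y$.

We now add learning to Algorithm 3.1. A run defines a tree whose nodes are labeled by values of $\Theta$. The root has label $\emptyset$, and each addition to $\Theta$ creates a child of the current node, even if nothing new is added. After a failure, the algorithm *gives up* nodes one at a time, until it reaches a PICK with an untried substlet or has given up the root. For each node that it gives up, it derives a conflict lemma, which it may store. It may also give up a node at once whenever a stored lemma is false in it. This permission covers both backjumping and the reuse of lemmas, and it does not affect Lemma 3.2.

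**Theorem 4.6** (de Nivelle [4]). *Let $(\Sigma^+,\Sigma^-)$ satisfy (A1) and (A2). Then every run of Algorithm 3.1, with or without reuse of lemmas, has the following properties.*

1. *It terminates, and a returned substitution is a solution.*
2. *Every node that it gives up has a derivable conflict lemma. This is either a stored lemma, or it is obtained by resolution from the lemmas of the children of the node, projections of one clause, and $\sigma$-resolvents.*
3. *It fails if and only if there is no solution, and in that case the empty lemma is derived.*

*Proof.* Part 1 is Lemma 3.2. We prove part 2 by induction on the order in which nodes are given up. If $\Theta$ is given up because of a stored lemma, we use that lemma. Otherwise, let $c$ be the clause on which the algorithm failed at $\Theta$, or which it used to extend $\Theta$. We claim that
$$\text{for every } s\in c,\ \text{ the set } \Theta\cup s \text{ is dead or includes a child of } \Theta. \tag{$*$}$$

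If $s$ has been removed from $d_c$ on the current branch, then $\Theta\cup s$ is dead. For FORW removes $s$ only for that reason, PICK removes it only when it adds a different, hence clashing, substlet of $c$, and $\Theta$ grows along the branch.

For $s\in d_c$, the set $\Theta\cup s$ includes

- at PREPROC, the set $\Theta\cup\{v/x\}$, which is dead or the child;
- at FORW, the child $\Theta\cup\bigcap d_c$;
- at PICK, the child $\Theta\cup s$ itself.

This proves $(*)$. All children of $\Theta$ were given up earlier, so they have derivable conflict lemmas. Let $\Lambda$ be the set of these. Since $F$ is monotone, $(*)$ gives the hypothesis of Lemma 4.4. We obtain a derivable, hence valid, lemma that is false in $\Theta$.

If the run fails, the root receives a valid lemma included in $F(\emptyset)=\emptyset$. No substitution meets the empty lemma, so there is no solution. The converse follows from part 1. ∎

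The proof is now complete. The following remark shows that the use of a maximal set costs nothing in effectiveness.

**Remark 4.7.** In Lemma 4.4, the set $\mu$ is false in $\Theta$, and it is valid if the members of $\Lambda$ are. An implementation that needs no derivations can therefore simply return $\mu$.

If a derivation is wanted, read the proof of Lemma 4.3 as a recursive procedure that finds an obtainable subset of $M$, starting at $M=\mu$. If $M$ is a projection, return $M$. Otherwise choose $s\in c$ disjoint from $M$, and return $\lambda_s$ if $\lambda_s\subseteq M$. In the remaining case, find $v/x\in s$ as in the proof, and return the $v$-resolvent of the results for
$$M\cup\{v/x\}\qquad\text{and}\qquad M\cup\bigl(U\cap F(\{v/x\})\bigr).$$
Both sets are strictly larger than $M$, and their intersection is $M$, so the procedure terminates and is correct.

Every substlet of $c$ that is disjoint from $M$ is disjoint from exactly one of the two sets. Hence the calls in which a given $s$ can be chosen lie on a single path. Once the pair $(s,v)$ has been used, the later sets on this path contain all assignments to $v$ in $U$ except $v/x$, so the pair is not used again. If $c$ has $k$ variables, the derivation therefore has at most $k\,|c|$ resolution steps.

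## 5. Conclusions

The completeness of learning in de Nivelle's algorithm rests on two facts. Every step of the search accounts for all substlets of one clause, which is property $(*)$. Lemmas that rule out these substlets can be merged by deleting from each lemma the assignments that contradict its substlet, which is Lemma 4.3. Neither fact depends on how clauses are selected, or on which stored lemmas are kept. Theorem 4.6 therefore holds for every selection heuristic and every policy for forgetting lemmas.

## References

[1] B. Beckert, R. Hähnle and F. Manyà. The SAT problem of signed CNF formulas. In *Labelled Deduction*, pages 59–80. Kluwer, 2000.

[2] M. Bezem. Completeness of resolution revisited. *Theoretical Computer Science* 74:227–237, 1990.

[3] G. Katsirelos and F. Bacchus. Generalized NoGoods in CSPs. In *Proceedings of AAAI*, 2005.

[4] H. de Nivelle. Subsumption algorithms for three-valued geometric resolution. *Logical Methods in Computer Science* 14(4:24), 2018. arXiv:1703.02830.

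[5] P. Prosser. Hybrid algorithms for the constraint satisfaction problem. *Computational Intelligence* 9(3):268–299, 1993.

[6] J. A. Robinson. Automatic deduction with hyper-resolution. *International Journal of Computer Mathematics* 1:227–234, 1965.

[7] Y. Zhang, K. Zhou and A. Darwiche. Dsat: A native SAT solver for discrete logic. arXiv:2605.09347, 2026.
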